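\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathsf{C}}
\newcommand{\BB}{\mathbb{B}}

\title{The sharp constant and the sharp variance in two sample Dvoretzky-Kiefer-Wolfowitz-Massart inequalities for differing distributions and unequal sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two sample Kolmogorov-Smirnov distance $d(F_n,G_m)$ estimates $\delta=d(F,G)$. Underwood and Paillusson bounded the probability of an error larger than $z\sqrt{1/n+1/m}$ by a quantity of order $ze^{-2z^2}$, and suggested that convergence is faster when $\delta>0$. We prove that Massart's bound $2e^{-2z^2}$ holds for all continuous $F,G$ and all but finitely many pairs $(n,m)$, whatever their ratio. We also confirm the faster convergence, with explicit bounds valid for every $n$ and $m$. Their variance factor, $1-4nm\delta^2/(n+m)^2$, is optimal for $\delta<1/2$, and for all $\delta<1$ when $n=m$.
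\end{abstract}

\section{Introduction}
Take two independent i.i.d.\ samples, of sizes $n$ and $m$, from continuous distribution functions $F$ and $G$ on the line. Write $F_n$ and $G_m$ for their empirical distribution functions, and $d(F,G):=\sup|F-G|$ for the Kolmogorov-Smirnov (KS) distance. Throughout,
\[
\delta:=d(F,G),\qquad N:=\frac{nm}{n+m},\qquad a:=\frac Nn,\qquad b:=\frac Nm=1-a,\qquad \kappa(v):=1-4abv^2 .
\]
We sharpen the bounds of \citet{UP} on the error $d(F_n,G_m)-\delta$ in two directions. Proposition~\ref{P1} improves the exponent when $\delta>0$, at every pair of sample sizes. Proposition~\ref{P2} replaces their growing prefactor by the best possible constant, $2$, with no restriction on $n/m$.

\section{Convergence to zero, and earlier results for $F\neq G$}
The inequality of \citet{DKW} and \citet{M90} reads $\Prob[\sqrt n\,d(F_n,F)>z]\le 2e^{-2z^2}$. \citet[Theorem 1]{R24} obtained a local version from a reverse martingale. If $U$ is the empirical distribution function of $n$ uniform variables and $\mathcal I\subseteq[0,1]$ is an interval, it gives, for $v>0$,
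\begin{equation}\label{reeve}
\Prob\Big[\sup_{s\in\mathcal I}(U(s)-s)>v\Big]\le\exp\Big(-n\inf_{s\in \mathcal I}\kl(s+v,s)\Big).
\end{equation}
Here $\kl(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, taken to be infinite for $p>1$. We shall use
\begin{equation}\label{pinsker}
\kl(p,q)\ge 2(p-q)^2+\tfrac49(p-q)^4,\qquad \kl(p,q)\ge \frac{(p-q)^2}{2\max_w w(1-w)},
\end{equation}
where $w$ runs between $p$ and $q$. The first bound is in \citet{FHT}, and the second is Taylor's formula.

For two samples with $F=G$, Smirnov's theorem says that as $N\to\infty$
\begin{equation}\label{kolm}
\Prob\big[\sqrt N d(F_n,G_m)>z\big]\to\Prob\big[\sup|\BB|>z\big]=2e^{-2z^2}-2e^{-8z^2}+2e^{-18z^2}-\cdots,
\end{equation}
with $\BB$ a Brownian bridge. For $F=G$ and $n=m$, \citet{WD} showed that the bound $2e^{-2z^2}$ holds exactly when $n\ge458$, and \citet{GW} gave one-sided bounds. Both rest on the reflection formula of \citet{GK}, which needs equal sizes. For $n\ne m$ both papers offer computations and conjectures.

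For $F\neq G$, \citet{Rag} found the limit law of $\sqrt N(d(F_n,G_m)-\delta)$. For the one-sided distance, \citet{ABCM} identified the largest possible limit law and the variance $\kappa(\delta)/4$, and bounded the limiting tail by $3e^{-2z^2/\kappa(\delta)}$. The finite sample bounds of \citet[Propositions 2a and 2b]{UP} come from adding the two one sample errors. They do not depend on $\delta$, and the better of them behaves like $\sqrt{32\pi ab}\,z\,e^{-2z^2}$ for large $z$.

\section{Sharp convergence of $d(F_n,G_m)$ to $d(F,G)$}
\begin{proposition}\label{P1}
For all $n,m\geq1$ and all continuous $F,G$,
\begin{align}
\Prob\Big[d(F_n,G_m)>\delta+\eps+\frac1{\min(n,m)}\Big]&\le\frac{2}{1-\delta-\eps}\exp\Big(-\frac{2N\eps^2}{\kappa(\delta)}\Big),&&0<\eps<1-\delta,\label{up}\\
\Prob\big[d(F_n,G_m)<\delta-\eps\big]&\le\exp\Big(-\frac{2N\eps^2}{\kappa(\delta-\eps)}\Big),&&0<\eps\le\delta.\label{low}
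\end{align}
\end{proposition}

\begin{proposition}\label{P2}
There is an absolute constant $n_*$ such that, whenever $n+m\ge n_*$,
\begin{equation}\label{main}
\Prob\Big[\sqrt N\,\big|d(F_n,G_m)-d(F,G)\big|>z\Big]\le 2e^{-2z^2}
\end{equation}
for all continuous $F,G$ and all $z>0$.
\end{proposition}

By Eq.~\eqref{kolm} the constant $2$ in Eq.~\eqref{main} cannot be lowered, and by Wei and Dudley's result some pairs $(n,m)$ must be excluded. The exponents in Proposition~\ref{P1} cannot be increased by a constant factor when $\delta<1/(2\max(a,b))$. For $\delta=0$ this follows from Eq.~\eqref{kolm}. For $\delta>0$, fix $n/m$ and let $|F-G|$ be maximal only where $(F,G)=(\frac12+b\delta,\frac12-a\delta)$. Raghavachari's limit is then centred normal with variance $\kappa(\delta)/4$.

Both proofs begin by passing to two shifted uniform distributions, as \citet{ABCM} did in the limit.

\begin{notation}
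Put $z:=\sqrt N\eps$, $c:=\delta+\eps$ and $\ell:=1-c$. Write $F_n=U\circ F$ and $G_m=V\circ G$, with $U,V$ independent uniform empirical distribution functions. The closure $\mathcal C$ of the range of $(F,G)$ is a monotone curve from $(0,0)$ to $(1,1)$. The event in Eq.~\eqref{main} is the union of
\[
E_+:=\{\sup(F_n-G_m)>c\},\qquad E_-:=\{\sup(G_m-F_n)>c\},\qquad E_0:=\{d(F_n,G_m)<\delta-\eps\}.
\]
Reflecting the real axis exchanges $E_+$ and $E_-$, so we may assume that $\mathcal C$ contains a point $(s_0,t_0)$ with $s_0-t_0=\delta$. Finally,
\[
Q(\delta,\eps):=\Prob\big[U(s)-V(t)\ge\delta+\eps\text{ for some }s,t\in[0,1]\text{ with }s-t\le\delta\big].
\]
\end{notation}

\begin{lemma}\label{Lred}
We have $\Prob[E_\pm]\le Q(\delta,\eps)$. The probability $Q$ is unchanged on restricting to $s=t+\delta$, and on exchanging $n$ and $m$.
\end{lemma}
\begin{proof}
The bound for $E_+$ is immediate, and reflection gives that for $E_-$. Raising $s$ or lowering $t$ cannot decrease $U(s)-V(t)$, which gives the restriction. For the symmetry, write $U(t+\delta)-V(t)=[1-V(t)]-[1-U(t+\delta)]$ and reverse the unit interval.
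\end{proof}

\begin{lemma}\label{Lcum}
For real $t$ let $K_t(\theta):=n\log[1+(t+\delta)(e^{\theta/n}-1)]+m\log[1+t(e^{-\theta/m}-1)]$, where both brackets are positive. Then $K_t'(0)=\delta$ and $K_t''\le\kappa(K_t')/(4N)$. Consequently $K_t(\theta)\le\theta\delta+\kappa(\delta)\theta^2/(8N)$ for $\theta\ge0$.
\end{lemma}
\begin{proof}
The domain of $K_t$ is an interval containing $0$. Let $s_\theta$ and $-t_\theta$ be the derivatives of the two summands, and $h:=as_\theta+bt_\theta$. Then $K_t'=s_\theta-t_\theta$ and
\[
NK_t''=as_\theta(1-s_\theta)+bt_\theta(1-t_\theta)=h(1-h)-ab(K_t')^2\le\kappa(K_t')/4 .
\]
So $K_t''\le\kappa(\delta)/(4N)$ wherever $K_t'\ge\delta$. Hence $K_t'(\theta)\le\delta+\kappa(\delta)\theta/(4N)$ for $\theta\ge0$.
\end{proof}

\begin{notation}
Let $A:=nU(\delta)$ and $B:=m(1-V(1-\delta))$, which are independent binomials with success probability $\delta$. Put $x:=c-A/n$ and $y:=c-B/m$. As $t$ runs over $[0,1-\delta]$, the pair $(i,j)=(nU(t+\delta)-A,\,mV(t))$ traces a lattice path from $(0,0)$ to $(n(\ell+x),m(\ell+y))$. Given $A$ and $B$, this path is uniformly distributed. Thus $Q(\delta,\eps)=\E\,q$, where $q$ is the conditional probability that the path meets $\{i/n-j/m\ge x\}$.

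For real $i,j\ge0$ set
\[
\Bin(i,j):=\frac{\Gamma(i+j+1)}{\Gamma(i+1)\Gamma(j+1)},\qquad \Pi(i,j):=S(i+j)-S(i)-S(j),
\]
where $S(v):=\log\Gamma(v+1)-v\log v+v$. For $w_1,w_2>0$,
\begin{equation}\label{peak}
\Bin(i,j)\,w_1^iw_2^j\le e^{\Pi(i,j)}(w_1+w_2)^{i+j},\qquad\text{with equality if }w_1:w_2=i:j .
\end{equation}
With $\psi:=\Gamma'/\Gamma$, Binet's formula gives $S'(v)=\psi(v+1)-\log v=\int_0^\infty e^{-vw}\big(\frac1w-\frac1{e^w-1}\big)dw$. So $S'$ is decreasing and convex, $0<S'(v)<1/(2v)$, and $\Pi$ is decreasing and convex in each argument. Moreover $\chi(v):=vS'(v)$ satisfies $\chi=\frac12+O(1/v)$ and $\chi'=O(1/v^2)$ for $v\geq1$.
\end{notation}

The next lemma replaces the reflection principle. It applies Reeve's reverse martingale idea to paths issuing from an image point $(P,-R)$, which need not lie on the lattice.

\begin{lemma}\label{Lpath}
Let $0<P\le p$ and $R>0$. Put $M(i,j):=\Bin(i-P,j+R)/\Bin(i,j)$ for $i\ge P$, and $M(i,j):=0$ for $i<P$. For $\mu>0$, a uniform lattice path from $(0,0)$ to $(p,r)$ meets $\{M\ge\mu\}$ with probability at most $M(p,r)/\mu$.
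\end{lemma}
\begin{proof}
Run backwards, the path moves from $(i,j)$ to $(i-1,j)$ or $(i,j-1)$ with probabilities $i/(i+j)$ and $j/(i+j)$. For $i\ge P$, these moves contribute at most $\frac{i-P}{i-P+j+R}M(i,j)$ and $\frac{j+R}{i-P+j+R}M(i,j)$ to the next expected value of $M$. For $i<P$, $M$ stays zero. So $M$ is a nonnegative supermartingale, and the maximal inequality applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
For Eq.~\eqref{low}, let $\kappa_1:=\kappa(\delta-\eps)$ and $\theta_0:=4N\eps/\kappa_1$. By Lemma~\ref{Lcum}, $K_{t_0}''\le\kappa_1/(4N)$ as long as $K_{t_0}'\ge\delta-\eps$. Hence $K_{t_0}'(\theta)\ge\delta+\kappa_1\theta/(4N)$ on $[-\theta_0,0]$. Chernoff's bound for $U(s_0)-V(t_0)$ at $-\theta_0$ gives the claim.

For Eq.~\eqref{up}, write $\kappa=\kappa(\delta)$. By Lemma~\ref{Lred} it suffices to show that $Q(\delta,\eps+1/m)\le\ell^{-1}e^{-2z^2/\kappa}$ when $n\ge m$. We may assume $2z^2/\kappa\ge\log2$, so that $\theta:=4N\eps/\kappa\ge2\sqrt N$. Put
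\[
\alpha:=e^{\theta/n}-1,\quad\beta:=1-e^{-\theta/m},\quad w_1:=\frac{1-\delta}\alpha,\quad w_2:=\frac1\beta,\quad p:=n-A,\quad
T_A:=\frac{e^{-\theta x}(w_1+w_2)^{p+m}}{\Bin(p,m)\,w_1^pw_2^m}.
\]
Let $q_A$ be the probability, given $A$ only, that the path meets $\{i/n-(j+1)/m\ge x\}$. We claim that
\begin{equation}\label{qA}
q_A\le\ell^{-1}e^{\Pi(n,m)}\,T_A .
\end{equation}
Note first that $\Pi(n\ell,m)-\Pi(n,m)\le S(n)-S(n\ell)\le-\log\ell$.

If $x\le0$, then $0\le p\le n\ell$, and Eq.~\eqref{peak} gives $\log T_A\ge\theta(\ell-p/n)-\Pi(p,m)$. The right side is concave in $p$, and it is at least $\log\ell-\Pi(n,m)$ at $p=n\ell$. The same holds at $p=0$, because $e^{\theta\ell}\ge e\theta\ell$ and, by Stirling's formula, $e^{-\Pi(n,m)}\le\sqrt{2\pi N}e^{1/(12N)}\le3\sqrt N$. So the right side of Eq.~\eqref{qA} is at least $1$.

Now let $x>0$. The function
\[
X(\theta):=\frac1{n(1-e^{-\theta/n})}-\frac1{m(e^{\theta/m}-1)}
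\]
has derivative $(2m\sinh\frac\theta{2m})^{-2}-(2n\sinh\frac\theta{2n})^{-2}\le0$ and limit $1/n$ at infinity. Apply Lemma~\ref{Lpath} with $P=R=k:=x/X(\theta)\le nx$. At a crossing point put $u:=(j+1)/m$. Since $\psi(w)\le\log w\le\psi(w+1)$,
\[
\log M(i,j)=\int_0^k[\psi(i+1-v)-\psi(j+1+v)]\,dv\ \ge\ g(u):=\int_0^k\log\frac{n(u+x)-v}{mu+v}\,dv .
\]
We have $g'=\theta_1-\theta_2$, where $\theta_1:=-n\log(1-\frac k{n(u+x)})$ and $\theta_2:=m\log(1+\frac k{mu})$. These satisfy
\[
\frac1{n(1-e^{-\theta_1/n})}-\frac1{n(1-e^{-\theta_2/n})}=X(\theta)-X(\theta_2).
\]
So $g'\le0$ where $\theta_2\ge\theta$, and $g'\ge0$ where $\theta_2\le\theta$. As $\theta_2$ decreases from $\infty$ to $0$, the minimum of $g$ occurs at $\theta_1=\theta_2=\theta$, and equals $\theta x+k\log(\beta/\alpha)$.

Next we average $M(p,m-B)$ over $B$. The identity $j!/\Gamma(j+k+1)=\Gamma(k)^{-1}\int_0^1(1-v)^jv^{k-1}dv$, together with $\E(1-v)^{m-B}=(1-(1-\delta)v)^m$, bounds this average by $(1-\delta)^{-k}M(p,m)$. Therefore
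\[
q_A\le e^{-\theta x}\,\frac{\Bin(p-k,m+k)}{\Bin(p,m)}\Big(\frac{w_2}{w_1}\Big)^k\le e^{\Pi(p-k,m+k)}\,T_A\le e^{\Pi(n\ell,m)}\,T_A,
\]
which proves Eq.~\eqref{qA}.

Finally, $\binom nA/\Bin(p,m)=\binom{n+m}A/\Bin(n,m)$ and $e^{\Pi(n,m)}=\Bin(n,m)b^na^m$. The binomial theorem gives
\[
e^{\Pi(n,m)}\,\E\,T_A\le e^{-\theta c}(b\alpha)^n(a\beta)^m\Big(\delta+\frac1\alpha+\frac1\beta\Big)^{n+m}=e^{-\theta c+K_t(\theta)},\qquad t:=\frac b\beta-a\Big(\delta+\frac1\alpha\Big).
\]
By Lemma~\ref{Lcum} this is at most $e^{-2z^2/\kappa}$.
\end{proof}

Proposition~\ref{P2} leaves no room for the shift $1/\min(n,m)$ or the factor $1/\ell$. We remove both by a different choice of image point (Lemmas~\ref{LJ}--\ref{Lcore}). We must then fit three events under $2e^{-2z^2}$, although each of $E_+$ and $E_-$ alone can have probability close to $e^{-2z^2}$ (Lemmas~\ref{Lgauss} and~\ref{Llarge}).

\begin{notation}
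From here on $n\le m$, so that $\omega:=a-b\ge0$ and $N\le n\le2N$. Lemmas~\ref{Lcond}--\ref{Llarge} concern an arbitrary sequence of parameters with
\begin{equation}\label{seq}
N\to\infty,\qquad z^2\ge\tfrac1{20}\log N ,
\end{equation}
and their inequalities are asserted eventually along the sequence. Constants in $O(\cdot)$ are absolute. Note that $e^{-32z^2}\le N^{-3/2}e^{-2z^2}$ and $1/N=o(\eps^2)$.

Let $\Lambda(s,t):=[bs\log s+at\log t-(bs+at)\log(bs+at)]/(ab)$. It is homogeneous of degree one, and
\begin{equation}\label{stir}
\log\big[\Bin(ns,mt)\,b^{ns}a^{mt}\big]=\Pi(ns,mt)-N\Lambda(s,t).
\end{equation}
Let $(D_1,D_2,D_3)$ be uniform on the simplex and $W:=D_1+bD_2$. The Hermite-Genocchi formula for divided differences gives
\begin{equation}\label{HG}
\Lambda(s,t)=\frac{(s-t)^2}2\,\E\,\frac1{Ws+(1-W)t},
\end{equation}
so $\Lambda$ is smooth uniformly in $b$. Define $\phi_\rho(v):=[\Lambda(1+v,1)-\Lambda(1,1+(1+\rho)v)]/v$, with $\phi_\rho(0)=0$. Since $1-W$ has the law of $W+\omega D_2$, Eq.~\eqref{HG} shows that for $v,\rho\in[0,1]$
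\begin{equation}\label{phi}
\phi_0(v)\ge\frac{\omega v^2}{24},\qquad\phi_\rho'(v)=\frac{\omega v}3-\rho+O(\omega v^2+\rho v+\rho^2).
\end{equation}
For $\ell\ge0.39$ and $(x,y)$ near the origin, set $\rho:=\omega(x+y)/(3\ell)$, $v_*:=(x+y/(1+\rho))/\ell$, and
\[
J(x,y):=\Lambda(\ell,\ell+y+(1+\rho)x)-\Lambda(\ell+x,\ell+y)+x\,\phi_\rho(v_*).
\]
\end{notation}

\begin{lemma}\label{LJ}
In a fixed neighbourhood of the origin, the derivatives of $J$ of each order are bounded uniformly in $b$ and $\ell$, and
\begin{equation}\label{Jexp}
J(x,y)=\frac{2xy}\ell\Big[1-\frac{(1+b)x+(1+a)y}{3\ell}+O(x^2+y^2)\Big].
\end{equation}
If also $0\le x\le c$ and $0<y\le c$, then
\begin{equation}\label{rate}
I(x,y):=NJ(x,y)+n\,\kl(c-x,\delta)+m\,\kl(c-y,\delta)\ \ge\ 2z^2+z^2\big(2b\delta^2+\eps^2/36\big).
\end{equation}
\end{lemma}
\begin{proof}
Smoothness follows from Eq.~\eqref{HG}. By homogeneity $J$ vanishes on both axes, and in expanding it we may take $\ell=1$. Its quadratic part is $2xy$. With $w:=\E W=(1+b)/3$, the cubic parts of its three terms are
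\[
\tfrac\omega3x(x+y)^2-\tfrac{1-w}2(x+y)^3,\qquad\tfrac12(x-y)^2(wx+(1-w)y),\qquad-\tfrac\omega6x(x+y)^2 .
\]
As $\omega/3=1-2w$, they add up to $-2xy(wx+(1-w)y)$. This gives Eq.~\eqref{Jexp}.

For Eq.~\eqref{rate} put $u:=x/v_*\in[0,\ell)$. The vectors $(u,u+(1+\rho)x)$ and $(\ell,\ell+y+(1+\rho)x)$ are proportional, so
\[
J=\Lambda(u+x,u)+\Lambda(\ell-u,\ell-u+y)-\Lambda(\ell+x,\ell+y).
\]
Put $t:=(1-\delta)(u+bx)/(\ell+bx+ay)$. By the chain rule for the relative entropy $\mathrm{KL}$,
\begin{align*}
I={}&n\,\mathrm{KL}\big((c-x,\,u+x,\,\ell-u)\,\|\,(\delta,\,t,\,1-\delta-t)\big)\\
&+m\,\mathrm{KL}\big((u,\,\ell-u+y,\,c-y)\,\|\,(t,\,1-\delta-t,\,\delta)\big).
\end{align*}
Merging cells gives $I\ge n\,\kl(u+c,t+\delta)+m\,\kl(u,t)$. This is at least $\sup_\theta[\theta c-K_t(\theta)]$, and so by Lemma~\ref{Lcum} at least $2z^2/\kappa(\delta)\ge2z^2(1+2b\delta^2)$. It is also at least $2z^2+z^2\eps^2/18$, by Eq.~\eqref{pinsker} and
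\begin{equation}\label{split}
nv_1^2+mv_2^2\ge N(v_1+v_2)^2,\qquad nv_1^4+mv_2^4\ge N(v_1+v_2)^4/8 .
\end{equation}
Averaging the two bounds proves Eq.~\eqref{rate}.
\end{proof}

\begin{lemma}\label{Lcond}
Assume Eq.~\eqref{seq}, $\delta\le3/5$ and $\eps\to0$. Put $\lambda:=\min(z,1/\eps)$. Uniformly over $\lambda/N\le x\le5\eps$ and $0\le y\le5\eps$,
\[
\log q\le f(x,y)+\frac{\omega\eps}{50}+o(z^2\eps^2),\qquad\text{where}\quad f(x,y):=-NJ(x,y)-\frac{\omega y}{2\ell}.
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{Lpath} with $P=nx$ and $R=m[(1+\rho)x+\sigma]$, where $\sigma:=0.999\,\omega/(2N)$. Since $Nx\to\infty$, we have $\rho x+\sigma=\omega x\cdot o(1)$. By Eq.~\eqref{stir}, $H(s,t):=\log[M(ns,mt)b^{-P}a^R]$ equals
\[
N\big[\Lambda(s,t)-\Lambda(s-x,t+R/m)\big]+\Pi(ns-P,mt+R)-\Pi(ns,mt).
\]
Let $H_0$ be the same function with $\rho=\sigma=0$. As $R\ge P$ and $\psi$ increases, $H$ is nondecreasing in $s$. Hence
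\begin{equation}\label{ville}
\log q\le H(\ell+x,\ell+y)-\inf_{u\ge0}H(u+x,u).
\end{equation}
Write $v:=x/u$, and let $v_1$ be a sufficiently small absolute constant.

\emph{Step 1: the boundary for $v\le v_1$.} We have $Nu\to\infty$, and $\chi(nw)-\chi(mw)=O(\omega/(Nw))$ for $w\geq u$. Thus
\begin{align*}
\Pi(nu,m(u+x))-\Pi(n(u+x),mu)&=\int_{u+bx}^{u+ax}\frac{\chi((n+m)w)}w\,dw+\int_u^{u+x}\frac{\chi(nw)-\chi(mw)}w\,dw\\
&=\tfrac12\omega v\,[1+O(v)+o(1)].
\end{align*}
Since $|\partial_t\Pi(nu,mt)|\le1/(2t)$, the further shift by $\rho x+\sigma$ changes this by $\omega v\cdot o(1)$. Also
\begin{equation}\label{dL}
\partial_t\Lambda(s,t)=-b^{-1}\log\big(1-b(t-s)/t\big),
\end{equation}
so the shift by $\sigma$ raises $N\Lambda$ by $N\sigma v[1+O(v)+o(1)]$. Altogether
\[
H(u+x,u)=Nx\,\phi_\rho(v)+\tfrac12\omega v\,[0.001+O(v)+o(1)]\ge Nx\,\phi_\rho(v).
\]
In the same way $H_0(u+x,u)\ge Nx\,\phi_0(v)$.

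\emph{Step 2: the boundary for $v>v_1$.} The integral formula for $\psi$ gives
\[
\frac d{du}H_0(u+x,u)=4\int_0^\infty e^{-(2u+x)w}\Big\{\frac{\sinh(\omega xw)}{e^{2w/(n+m)}-1}-\frac{\sinh(xw)}2\Big[\coth\frac wm-\coth\frac wn\Big]\Big\}dw .
\]
The ratio $\sinh(\omega xw)/\sinh(xw)$ is nonincreasing in $x$, and $x\ge1/N$. Therefore
\[
\frac{\sinh(\omega xw)}{\sinh(xw)}\le\frac{\coth\frac wm-\coth\frac wn}{\coth\frac wm+\coth\frac wn},\qquad\text{while}\qquad
\frac1{e^{2w/(n+m)}-1}\le\frac{n+m}{2w}\le\frac{\coth\frac wm+\coth\frac wn}2 .
\]
So the integrand is nonpositive. By Step 1 and Eq.~\eqref{phi}, $H_0(u+x,u)\ge Nx\,\omega v_1^2/24$ for $0\le u\le x/v_1$. Next, $\partial H/\partial R\ge\log a\ge-n/m$. For these $u$, then, $H\ge H_0-n(\rho x+\sigma)\ge0=Nx\,\phi_\rho(0)$.

\emph{Step 3: the infimum and the endpoint.} Put $v_0:=(x+y)/\ell=v_*+O(\eps^2)$. By Eq.~\eqref{phi},
\[
\phi_\rho'(v)=\omega\big[(v-v_0)/3+O((v-v_0)^2+\eps^2)\big].
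\]
So $\phi_\rho$ attains its minimum on $[0,v_1]$ within $O(\eps^2)$ of $v_*$, and in that range $\phi'_\rho=O(\eps^2)$. The infimum in Eq.~\eqref{ville} is thus at least $Nx\,\phi_\rho(v_*)-O(N\eps^5)$.

Within $O(\eps)$ of $(\ell,\ell)$, the gradient of $\Pi(ns,mt)$ in $(s,t)$ is $-(a,b)/(2\ell)+O(\eps)$. With Eq.~\eqref{dL} this gives
\[
H(\ell+x,\ell+y)=Nx\,\phi_\rho(v_*)-NJ+\frac{\omega x}{2\ell}-0.999\,\frac{\omega(x+y)}{2\ell}+O(\eps^2).
\]
It remains to note that $0.001(x+y)/(2\ell)\le\eps/50$ and $\eps^2+N\eps^5=o(z^2\eps^2)$.
\end{proof}

\begin{lemma}\label{Lcore}
Under Eq.~\eqref{seq}, $Q(\delta,\eps)\le(1-1/N)\,e^{-2z^2}$.
\end{lemma}
\begin{proof}
We may pass to subsequences. Suppose first that $\eps$ is bounded away from zero, or that $\delta\ge3/5$. Put $T_1:=\sup_{s\ge\delta}(U(s)-s)$, $T_2:=\sup_{t\le1-\delta}(t-V(t))$ and $L:=\lceil z^2\rceil$. A crossing forces $T_1\ge k\eps/L$ and $T_2\ge(L-1-k)\eps/L$ for some integer $0\le k<L$. By independence and Eqs.~\eqref{reeve}, \eqref{pinsker} and \eqref{split}, $Q\le Le^{-(2+\gamma)z^2}$ for some fixed $\gamma>0$, which suffices. So assume that $\delta\le3/5$ and $\eps\to0$.

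\emph{Step 1: reduction to $f$.} On the box $\mathcal B:=\{|x|,|y|\le5\eps\}$, Eq.~\eqref{Jexp} gives $f=-(y/\ell)[2Nx(1+O(\eps))+\omega/2]$. So $f\ge0$ if $x\ge\lambda/N$ and $y<0$, or if $x\le-\lambda/N$ and $y\ge0$. If $|x|<\lambda/N$, then $f=O(\lambda\eps)$. Hoeffding's inequality bounds the probability of leaving $\mathcal B$ by $4e^{-32z^2}$. For any $\vartheta\in(0,1]$ we have $q\le q^\vartheta\le1$, so Lemma~\ref{Lcond} yields
\begin{equation}\label{four}
Q\le e^{\omega\eps/50+o(z^2\eps^2)}\,\E[e^{\vartheta f};\mathcal B]+4e^{-32z^2}+O(\lambda\eps)\,\Prob[|x|<\lambda/N]+\Prob[x<0,\,y<0].
\end{equation}

\emph{Step 2: tilting.} Let $\delta_\theta:=\delta e^\theta/(1-\delta+\delta e^\theta)$. For $\vartheta\in[0,1]$ consider the equations
\[
c-\bar x=\delta_{\vartheta aJ_x(\bar x,\bar y)},\qquad c-\bar y=\delta_{\vartheta bJ_y(\bar x,\bar y)} .
\]
Up to $O(\eps^2)$ they read $\bar x+2\vartheta a\delta\bar y=\eps$ and $\bar y+2\vartheta b\delta\bar x=\eps$, a system with determinant in $[16/25,1]$. By the implicit function theorem there is a solution of size $O(\eps)$, continuous in $\vartheta$ and equal to $(\eps,\eps)$ at $\vartheta=0$. Take $\vartheta$ to be the first zero of $\bar x$, or $\vartheta=1$ if there is none. In the first case $\bar y\sim\eps$ and $\vartheta\ge5/6-o(1)$. In the second, $\bar y\ge(2/5-o(1))\eps$. In both cases
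\[
\bar x\ge0,\qquad\vartheta\bar y\ge\eps/3,\qquad\vartheta J(\bar x,\bar y)=J(\bar x,\bar y).
\]

Put $\xi:=\sqrt n(x-\bar x)$ and $\zeta:=\sqrt m(y-\bar y)$. On $\mathcal B$ we have $J_{xx}=-4(1+b)y/(3\ell^2)+O(\eps^2)$, $J_{xy}=2/\ell+O(\eps)$ and $J_{yy}=O(\eps)$. Also $|y-\bar y|\,\xi^2=O(\eps\sqrt b\,|\xi\zeta|)$. Taylor's formula then gives $f\le f(\bar x,\bar y)-N\nabla J(\bar x,\bar y)\cdot(x-\bar x,y-\bar y)+\mathcal R$ on $\mathcal B$, where for an absolute constant $C$
\[
\mathcal R:=-\frac{2\sqrt{ab}}\ell\,\xi\zeta+\frac{2a(1+b)\bar y}{3\ell^2}\,\xi^2-\frac{\omega\zeta}{2\ell\sqrt m}+C\big(\eps^2\xi^2+\eps\sqrt b\,|\xi\zeta|+\eps b\,\zeta^2\big).
\]
The linear term tilts $A$ and $B$ into independent binomials with success probabilities $c-\bar x$ and $c-\bar y$. Writing $\tilde\E$ for the tilted expectation,
\begin{equation}\label{tilt}
\E[e^{\vartheta f};\mathcal B]\le\exp\Big(-I(\bar x,\bar y)-\frac{\omega\vartheta\bar y}{2\ell}\Big)\,\tilde\E\,e^{\vartheta\mathcal R}.
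\end{equation}

Under $\tilde\E$ the variables $\xi,\zeta$ are centred, with $\tilde\E\xi^2\le c(\ell+\bar x)$ and $\tilde\E\zeta^2\le c$. As $a(1+b)\le1=\omega+2b$,
\[
\tilde\E\,\mathcal R\le\frac{2\omega c\bar y}{3\ell}+O(\eps^2+bc^2).
\]
Since $\ell\ge0.39$, we have $|\mathcal R|\le1+\frac32(\xi^2+\zeta^2)$ and $\mathcal R^2=O(b\xi^2\zeta^2+\eps^2(1+\xi^4+\zeta^4))$. By Hoeffding's inequality, $|\xi|$ and $|\zeta|$ have tails at most $2e^{-2w^2}$. Conditioning on all Bernoulli summands but one gives $\tilde\E[\xi g(\xi)]\le c\,\tilde\E\sup_{|w-\xi|\le1}|g'(w)|$ for smooth $g$. Taking $g(w)=we^{3w^2/2}$ shows that $\tilde\E[\xi^2e^{3\xi^2/2}]=O(c)$, and likewise for $\zeta$. Hence $\tilde\E[\mathcal R^2e^{|\mathcal R|}]=O(\eps^2+bc^2)$. From $e^w\le1+w+w^2e^{|w|}$ we conclude that
\[
\log\tilde\E\,e^{\vartheta\mathcal R}\le\frac{2\omega c\,\vartheta\bar y}{3\ell}+O(\eps^2+b\delta^2).
\]
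The terms proportional to $\omega$ have a nonpositive sum, because $(\frac12-\frac{2c}3)\vartheta\bar y/\ell\ge0.03\,\eps>\eps/50$. By Eqs.~\eqref{rate} and \eqref{tilt}, and since $z\to\infty$, the first term of Eq.~\eqref{four} is at most
\begin{equation}\label{first}
\exp\big(-2z^2-z^2b\delta^2-z^2\eps^2/40\big)\le\big(1-\lambda^2\eps^2/80\big)e^{-2z^2}.
\end{equation}

\emph{Step 3: the other terms.} We have $N\lambda^2\eps^2\to\infty$, so terms of size $o(\lambda^2\eps^2)e^{-2z^2}$ are harmless. The second term of Eq.~\eqref{four} is of this size.

The event $|x|<\lambda/N$ contains $O(\lambda)$ values of $A$. Each has $A/n\sim c$ and $n(A/n-\delta)^2\ge z^2-2$. By Stirling's formula and Eq.~\eqref{pinsker}, each has probability at most
\[
O\big((Nc)^{-1/2}\big)\exp\big(-(z^2-2)\max(2,\tfrac1{3c})\big)=O(N^{-1/2})\,e^{-2z^2}.
\]
So the third term is $O(\lambda^2\eps^2/z)\,e^{-2z^2}$.

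The fourth term is at most $e^{-(n+m)\kl(c,\delta)}\le\exp(-z^2\max(8,\frac1{2bc}))$. If $bc\le1/64$, this is at most $e^{-32z^2}$. Otherwise $b\delta^2$ is bounded away from zero, and by Eq.~\eqref{first} all four terms are $o(e^{-2z^2})$.
\end{proof}

\begin{notation}
Parametrize $\mathcal C$ by $h:=as+bt\in[0,1]$ and put $\Delta(h):=s-t$. Let $Z_N(s,t):=\sqrt N[(U(s)-s)-(V(t)-t)]$. Let $Z(h):=\sqrt a\,\BB_1(s)-\sqrt b\,\BB_2(t)$, with independent Brownian bridges $\BB_1,\BB_2$. If $Y$ is an independent standard normal variable, comparing covariances shows that
\begin{equation}\label{decomp}
\BB:=Z+\sqrt{ab}\,\Delta Y\quad\text{is a Brownian bridge in }h .
\end{equation}
\citet{KMT} couple $U$ with $\BB_1$ so that $\sup|n(U(s)-s)-\sqrt n\,\BB_1(s)|>C\log n+w$ has probability at most $Ce^{-w/C}$, with $C$ absolute. Apply this to both samples. There is then an absolute $C_0$ such that, for $N\geq3$ and $w\ge\log N$,
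\begin{equation}\label{kmt}
\Prob\big[\sup\nolimits_{\mathcal C}|Z_N-Z|>C_0w/\sqrt N\big]\le e^{-w}.
\end{equation}
We write $\Phi$ for the standard normal distribution function.
\end{notation}

\begin{lemma}\label{Lgauss}
Under Eq.~\eqref{seq}, if $\delta>\eps$ and $z\le N^{1/20}$, then Eq.~\eqref{main} holds.
\end{lemma}
\begin{proof}
Put $\eta:=32C_0z^2/\sqrt N$, $z':=z-\eta$ and $h_0:=as_0+bt_0$. Let $g_\pm:=\sqrt N(\delta\mp\Delta)\geq0$, except that $g_-(h_0):=0$. Off the event in Eq.~\eqref{kmt} with $w=32z^2$, $E_+$ implies $\sup(Z-g_+)>z'$, and $E_-\cup E_0$ implies $\sup(-Z-g_-)>z'$.

Replacing $\pm Z$ by $\BB$ can only increase the probabilities of these two events. To see this, let $\mathcal K$ be the closed convex set of continuous functions lying below $z'+g_\pm$, and let $p(v):=\Prob[Z+v\sqrt{ab}\,\Delta\in\mathcal K]$. Then $p>0$ near $0$, and we may assume $p(0)<1$. By the inequality of \citet{E83}, $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under translation. So $p(v)\le\Phi(u_0+u_1v)$ for some $u_1$, where $\Phi(u_0)=p(0)$. By Eq.~\eqref{decomp}, $\frac12<\Prob[\BB\in\mathcal K]\le\Phi(u_0/\sqrt{1+u_1^2})$. Hence $u_0>0$ and $\Prob[\BB\in\mathcal K]\le p(0)$, as claimed.

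Let $\mu:=\max\BB$, attained at $\tau$. We use the classical decomposition at the maximum, as in the study of discretization errors by \citet{AGP}. We have $\Prob[\mu>w]=e^{-2w^2}$. Given $\mu$, the location $\tau$ has density
\[
\frac{\mu}{\sqrt{8\pi}\,[\tau(1-\tau)]^{3/2}}\exp\Big(2\mu^2-\frac{\mu^2}{2\tau(1-\tau)}\Big).
\]
Given both, the processes $\mu-\BB(\tau\pm\cdot)$ are three-dimensional Bessel bridges from $0$ to $\mu$. Condition on a value $\mu\in(z',z'+3\eta]$, so that the density of $\tau$ is $O(z)$ and concentrates at $\frac12$. Put $r:=1/(z\sqrt N)$ and $\mathcal I:=[\tau-r,\tau+r]$. Uniformly in such $\mu$, each of the following has conditional probability $1-o(1)$.

(i) \emph{One of $g_+,g_-$ is at least $z/2$ throughout $\mathcal I$.} This can fail only if $h_0\in\mathcal I$ or the variation of $\Delta$ on $\mathcal I$ exceeds $\delta$. The total variation of $\Delta$ is at most $2$. By Markov's inequality, the offending $\tau$ have Lebesgue measure at most $2r+4r/\delta\le6/z^2$.

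(ii) \emph{$\BB\le\mu-3\eta$ outside $\mathcal I$.} At time $r$, either Bessel bridge has as its value $\nu$ the norm of a Gaussian vector whose coordinates have variance $\sim r$. Since $\eta=o(\sqrt r)$, we have $\nu/\eta\to\infty$ in probability. Thereafter it is a Brownian bridge from $\nu$ to $\mu$, of some duration $T$, conditioned to stay positive. It stays above $3\eta$ with probability
\[
\frac{1-e^{-2(\nu-3\eta)(\mu-3\eta)/T}}{1-e^{-2\nu\mu/T}}\ge\frac{(\nu-3\eta)(\mu-3\eta)}{\nu\mu}\to1 .
\]

Under (i) and (ii), at most one of the two events $\sup(\BB-g_\pm)>z'$ occurs. Neither occurs if $\mu\le z'$. As $z\eta\to0$, their probabilities add up to at most
\[
2e^{-2z'^2}-(1-o(1))\big[e^{-2z'^2}-e^{-2(z'+3\eta)^2}\big]=\big[2-(4+o(1))z\eta\big]e^{-2z^2}.
\]
The saving exceeds the coupling error $e^{-32z^2}\le N^{-3/2}e^{-2z^2}$.
\end{proof}

\begin{lemma}\label{Llarge}
Under Eq.~\eqref{seq}, if $\delta>\eps$ and $z>N^{1/20}$, then Eq.~\eqref{main} holds.
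\end{lemma}
\begin{proof}
Let $\mathcal C_0:=\{(s,t)\in\mathcal C:s-t\ge\delta-\eps/z^2\}$. We show that $E_0$ is negligible if $\mathcal C_0$ is long, and that $E_+$ is unlikely if it is short.

Suppose that $\mathcal C_0$ has two points whose $s$-coordinates differ by more than $z^{-3/2}$. Let $T$ be the average of $Z_N$ at these points. On $E_0$ we have $T<-z+1/z$. Each observation of the first sample enters $T$ through a variable with values in $\{0,\frac12,1\}$, equal to $\frac12$ with probability at least $z^{-3/2}$. Under an exponential tilt with parameter in $[-4,0]$, its variance is at most $\frac14(1-e^{-2}z^{-3/2})$. For the second sample use the variance bound $\frac14$. Since $a\ge\frac12$ and $\eps\leq1$, we get $\log\E e^{-4zT}\le2z^2-e^{-2}\sqrt z$. Thus
\[
\Prob[E_0]\le\exp\big(-2z^2+4-e^{-2}\sqrt z\big)=o(1/N)\,e^{-2z^2},
\]
and Lemmas~\ref{Lred} and~\ref{Lcore} give Eq.~\eqref{main}.

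Otherwise $\mathcal C_0$ is covered by $O(\sqrt z)$ squares of side $2/z^2$. Let $T$ now be the supremum of $Z_N$ over one square. The process $U(s)-s$ has stationary increments and $(U(s)-s)/(1-s)$ is a martingale, and likewise for $V$. So Doob's inequality gives $\E T=O(1/z)$. \citet{P06} proved that a martingale started at zero, whose increments lie in predictable intervals of lengths $l_i$, reaches $w$ at its final time with probability at most $6\Phi(-2w/\sqrt{\sum l_i^2})$. For the Doob martingale of $T$ we have $\sum l_i^2=1$. Hence
\[
\Prob[T>z]\le6\,\Phi(-2z+O(1/z))=O(1/z)\,e^{-2z^2}.
\]
The same inequality for $-Z_N(s_0,t_0)$ gives $\Prob[E_0]=O(1/z)e^{-2z^2}$. By Lemma~\ref{Lcore}, the probability that $E_+$ is realized outside $\mathcal C_0$ is at most $Q(\delta-\eps/z^2,\eps+\eps/z^2)\le e^{-4}e^{-2z^2}$. Adding $\Prob[E_-]\le e^{-2z^2}$ gives a total of at most $(1+e^{-4}+o(1))e^{-2z^2}$.
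\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Suppose that Eq.~\eqref{main} fails along a sequence of $(n,m,F,G,z)$ with $n\le m$ and $m\to\infty$. Necessarily $z>\frac12$ and $\eps<1$. After passing to a subsequence, one of three cases holds throughout.

First, $n$ is constant and $\eps\to\eps_0>0$. The error is at most $d(F_n,F)+d(G_m,G)$, and the second term tends to zero in probability. By Eqs.~\eqref{reeve} and \eqref{pinsker}, the upper limit of the left side of Eq.~\eqref{main} is at most $2\exp(-2n\eps_0^2-\frac49n\eps_0^4)$. The right side tends to the larger value $2e^{-2n\eps_0^2}$.

Second, $N\to\infty$ and $z^2<\frac1{20}\log N$. The event in Eq.~\eqref{main} implies $\sup_{\mathcal C}|Z_N|>z$. By \citet{A55}, translating a symmetric convex set cannot increase its centred Gaussian measure. So Eq.~\eqref{decomp} shows that $\sup|Z|$ is stochastically smaller than $\sup|\BB|$, which has a bounded density. By Eq.~\eqref{kolm}, and Eq.~\eqref{kmt} with $w=\log N$, the left side of Eq.~\eqref{main} is at most
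\[
2e^{-2z^2}-e^{-8z^2}+O(N^{-1/2}\log N).
\]
This is eventually below $2e^{-2z^2}$, because $e^{-8z^2}\ge N^{-2/5}$.

Third, Eq.~\eqref{seq} holds. If $\delta\le\eps$, then $E_0$ is empty, and Lemmas~\ref{Lred} and~\ref{Lcore} give Eq.~\eqref{main}. If $\delta>\eps$, Lemma~\ref{Lgauss} or Lemma~\ref{Llarge} gives it. Each case is a contradiction.
\end{proof}

\section{Conclusion}
Outside a finite set of sample sizes, $d(F_n,G_m)\pm\sqrt{\log(2/\alpha)/(2N)}$ covers $d(F,G)$ with probability at least $1-\alpha$, at every level $\alpha$ and for all continuous $F$ and $G$. We have not computed $n_*$, and the value supplied by our proof would be large. At any given sample sizes Proposition~\ref{P1} is explicit, and it establishes the faster convergence for $d(F,G)>0$ that \citet{UP} suggested on numerical grounds. We leave open the exact list of exceptional pairs, and whether the constant $2$ can be combined with the variance factor $\kappa$ for moderate $\delta$.

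\begin{thebibliography}{99}
\bibitem[\'Alvarez-Esteban et al.(2014)]{ABCM} P.~C. \'Alvarez-Esteban, E. del Barrio, J.~A. Cuesta-Albertos and C. Matr\'an. A contamination model for approximate stochastic order: extended version. arXiv:1412.1920, 2014.
\bibitem[Anderson(1955)]{A55} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem[Asmussen et al.(1995)]{AGP} S. Asmussen, P. Glynn and J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.}, 5:875--896, 1995.
\bibitem[Dvoretzky et al.(1956)]{DKW} A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Stat.}, 27:642--669, 1956.
\bibitem[Ehrhard(1983)]{E83} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.
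\bibitem[Fedotov et al.(2003)]{FHT} A.~A. Fedotov, P. Harremo\"es and F. Tops{\o}e. Refinements of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory}, 49:1491--1498, 2003.
\bibitem[Gnedenko and Korolyuk(1951)]{GK} B.~V. Gnedenko and V.~S. Korolyuk. On the maximum discrepancy between two empirical distributions. \emph{Dokl. Akad. Nauk SSSR}, 80:525--528, 1951.
\bibitem[Greene and Wellner(2015)]{GW} E. Greene and J.~A. Wellner. Finite sampling inequalities: an application to two-sample Kolmogorov-Smirnov statistics. arXiv:1502.00342, 2015.
\bibitem[Koml\'os et al.(1975)]{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.
\bibitem[Massart(1990)]{M90} P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.
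\bibitem[Pinelis(2006)]{P06} I. Pinelis. On normal domination of (super)martingales. \emph{Electron. J. Probab.}, 11:1049--1070, 2006.
\bibitem[Raghavachari(1973)]{Rag} M. Raghavachari. Limiting distributions of Kolmogorov-Smirnov type statistics under the alternative. \emph{Ann. Statist.}, 1:67--73, 1973.
\bibitem[Reeve(2024)]{R24} H.~W.~J. Reeve. A short proof of the Dvoretzky-Kiefer-Wolfowitz-Massart inequality. arXiv:2403.16651, 2024.
\bibitem[Underwood and Paillusson(2024)]{UP} N.~G. Underwood and F. Paillusson. One and two sample Dvoretzky-Kiefer-Wolfowitz-Massart type inequalities for differing underlying distributions. arXiv:2409.18087, 2024.
\bibitem[Wei and Dudley(2012)]{WD} F. Wei and R.~M. Dudley. Two-sample Dvoretzky-Kiefer-Wolfowitz inequalities. \emph{Stat. Probab. Lett.}, 82:636--644, 2012.
\end{thebibliography}
\end{document}
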